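\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\def\R{\mathbb R}\def\N{\mathbb N}\def\Z{\mathbb Z}
\def\E{\mathbb E}\def\P{\mathbb P}\def\LL{\mathbb L}
\def\cL{\mathcal L}\def\cF{\mathcal F}\def\cP{\mathcal P}
\def\one{\mathbf 1}\def\eps{\varepsilon}
\DeclareMathOperator{\cov}{Cov}\DeclareMathOperator{\var}{Var}

\begin{document}

\title{Long memory and quasi-maximum likelihood estimation of nonlinear translation-equivariant AR$(\infty)$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficients of a long-memory linear autoregression sum to one, so its predictor commutes with translations. This paper studies nonlinear equations $X_t=F(X_{t-1},X_{t-2},\ldots)+\lambda+\eps_t$ with the same symmetry, to which contraction arguments do not apply. The noise is i.i.d.\ with finite variance, $F$ is increasing with a sensitivity to lag $k$ of order $k^{-1-d}$, $0<d<1/2$, and the normalized sensitivities to remote lags differ by less than an explicit factor $\Lambda_d$. We prove that exactly one intercept $\lambda$ gives an integrable stationary solution, which is unique up to translation. Under additional smoothness and moment conditions, not needed for the threshold models considered, the autocovariance is equivalent to a multiple of $k^{2d-1}$ and the partial sums converge to fractional Brownian motion. For $1/2\le d<1$ and a noise with finite Fisher information, there is no integrable non-anticipative stationary solution. Finally, in smooth identifiable models built on a weighted mean of the past, and with four moments, the quasi-maximum likelihood estimator is strongly consistent and $\sqrt n$-asymptotically normal. The unobserved past adds an explicit Gaussian term to its limit.
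\end{abstract}

\noindent\textbf{Keywords:} Long memory process, Nonlinear autoregression, Renewal theory, Quasi-maximum likelihood, Limit theorems

\section{Introduction}

The theory of nonlinear time series with infinite memory rests on contraction. When the Lipschitz coefficients of $F$ sum to less than one, the equation
\begin{equation}\label{model}
X_t=F(X_{t-1},X_{t-2},\ldots)+\lambda+\eps_t,\qquad t\in\Z,
\end{equation}
has a weakly dependent stationary solution (Doukhan and Wintenberger, 2008, \cite{DW}), and quasi-maximum likelihood (QML) estimation is well understood (Bardet and Wintenberger, 2009, \cite{BW}). Bardet and Tchabo MBienkeu (2023, \cite{BT}) carried the QML method over to long memory for linear $F$. They stress that the autoregressive coefficients then sum to one, so that the mean of the process drops out of the equation. This property makes sense without linearity: it reads $F(x+v\one)=F(x)+v$. We ask whether it is this symmetry that produces long memory, and whether it leads to nonlinear long-memory autoregressions that can be estimated.

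Two kinds of results are available. The first concerns critical equations whose conditional mean is linear in the past: Hawkes processes without ancestors \cite{BM}, the power-law urn of Hammond and Sheffield (2013, \cite{HS}), and the integrated AR$(\infty)$ and ARCH$(\infty)$ processes of Giraitis, Surgailis and \v Skarnulis (2018, \cite{GSS}). These are the closest to our work. The threshold $d=1/2$ and a family of solutions indexed by the mean already appear there, and the proofs use a fixed renewal sequence. The second kind obtains nonlinear long memory by other constructions: functions of linear processes (see \cite{GKS}), fractional integration of a nonlinear short-memory series \cite{DFP,WS}, or the projective equations of Grublyt\.e and Surgailis (2014, \cite{GS}), who leave estimation as an open problem. Recently, Lu and Zhu (2026, \cite{LZ}) found stationary softplus count models with a unit root, which have power-law tails and can have long memory. We know of no earlier existence theorem for \eqref{model} with a general nonlinear translation-equivariant $F$.

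Let the noise be i.i.d.\ with finite variance, and let the sensitivity of an equivariant $F$ to lag $k$ be $O(k^{-1-d})$, $0<d<1$. Stationary solutions are always taken integrable. We prove the following.
\begin{enumerate}
\item If the noise has finite Fisher information, the symmetry forces long memory. A non-anticipative stationary solution can exist only if $d<1/2$, and its sample mean then fluctuates at least at the scale $n^{d-1/2}$ (Proposition \ref{prop1}).
\item Let $d<1/2$, let $F$ be increasing with sensitivities comparable to $k^{-1-d}$, and let the normalized sensitivities to remote lags differ by a factor $\Lambda$ below an explicit $\Lambda_d>1$. Then exactly one intercept gives a stationary solution, and this solution is unique up to translation (Theorem \ref{theo1}). No smallness is required of the nonlinearity in the recent lags.
\item The nonlinearity does not change the memory parameter. The autocovariance is equivalent to a multiple of $k^{2d-1}$ and the partial sums converge to fractional Brownian motion (Theorem \ref{theo2}). For $\Lambda=1$, which includes threshold models, nothing more is assumed. For $1<\Lambda<\Lambda_d$ we need a smoothness condition and a noise with all moments.
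\item For smooth identifiable models depending on finitely many lags and on a weighted mean of the past, with four moments, the QML estimator is strongly consistent and $\sqrt n$-asymptotically normal (Theorem \ref{theo3}). Its limit contains a Gaussian term due to the unobserved past, which vanishes in the linear model without intercept.
\end{enumerate}

The response of $X_n$ to a change of $\eps_0$ is the probability that a renewal chain started at $n$ visits $0$, where the jump laws of the chain are generated by the solution itself. A similar representation was used by Chatterjee \cite{Ch} for monotone equivariant surface growth. We first bound this probability over all admissible jump laws, which gives existence by compactness. We then use this rough bound to prove a strong renewal theorem in the self-generated environment. Three further ideas are borrowed: the slow shift of Mermin--Wagner arguments \cite{MW}, the use of barriers beyond a random scale in stochastic homogenization (Armstrong and Lin, \cite{AL}), and the oscillation argument of Silvestre \cite{Si} for nonlocal equations.

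Section \ref{sec2} constructs the processes and describes their memory. Section \ref{sec3} deals with estimation, Section \ref{sec4} concludes, and Section \ref{sec5} contains the proofs.

\section{Long-memory nonlinear causal time series}\label{sec2}

\subsection{Equivariant autoregressions}
Throughout, $(\eps_t)_{t\in\Z}$ is i.i.d.\ and centered with variance $\sigma^2\in(0,\infty)$, and $\cF_t=\sigma(\eps_s,\,s\le t)$. Define $a^{(\delta)}_n$ by $(1-z)^{-\delta}=\sum_{n\ge0}a_n^{(\delta)}z^n$, with $a_n^{(\delta)}=0$ for $n<0$. For $d\in(0,1)$, set $a_n=a_n^{(d)}$, $u_k=-a_k^{(-d)}$ for $k\geq 1$, and $U_n=\sum_{k\ge n}u_k$. These are the coefficients of the FARIMA$(0,d,0)$ process. The sequences $(a_n)_{n\ge0}$ and $(u_k)_{k\geq1}$ are positive and decreasing, $\sum_k u_k=1$, and
\[
a_n\sim\frac{n^{d-1}}{\Gamma(d)},\qquad u_n\sim\frac{d\,n^{-1-d}}{\Gamma(1-d)},\qquad U_n\sim\frac{n^{-d}}{\Gamma(1-d)}.
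\]

The function $F$ is defined on $\mathcal X=\{x\in\R^{\N^*}:\sum_k u_k|x_k|<\infty\}$. We write $\mathbf X_t=(X_{t-1},X_{t-2},\ldots)$ and $\overline X_n=n^{-1}\sum_{t=1}^nX_t$. A \emph{stationary solution} is a process satisfying \eqref{model} a.s., such that $(X_t,\eps_t)_{t\in\Z}$ is strictly stationary and $\E|X_0|<\infty$. It is \emph{non-anticipative} if $(\eps_s)_{s>t}$ is independent of $(X_s)_{s\le t}$, and \emph{causal} if $X_t$ is $\cF_t$-measurable.

\begin{itemize}
\item[\textbf{(E)}] \textbf{Equivariance.} There is $K$ such that, for all $x,y\in\mathcal X$ and $v\in\R$,
\[
F(x+v\one)=F(x)+v\quad\text{and}\quad|F(x)-F(y)|\le K\sum_{k\geq1} u_k|x_k-y_k|.
\]
\end{itemize}

\begin{prop}\label{prop1}
Assume {\bf(E)} with $0<d<1$, and that $\eps_0$ has an absolutely continuous density with finite Fisher information. If \eqref{model} has a non-anticipative stationary solution for some $\lambda$, then $d<1/2$, and there is $c>0$ such that
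\[
\P\big(|\overline X_n-\E X_0|\ge c\,n^{d-1/2}\big)\ge 1/2\quad\text{for all }n\geq1.
\]
In particular, if its variance is finite, its autocovariances are not absolutely summable.
\end{prop}

\begin{Rem}
Suppose that $F$ satisfies {\bf(E)} and $|F(x)-F(y)|\le\sum_k l_k|x_k-y_k|$. Then $\sum_k l_k\ge1$. If $\sum_kl_k=1$, replacing $x$ by $x+v\one$ with $v$ large gives $F(x)-F(y)\le\sum_k l_k(x_k-y_k)$ for bounded $x-y$. Exchanging $x$ and $y$ shows that $F$ is affine. Thus the Lipschitz coefficients of every non-affine model in this paper sum to more than one.
\end{Rem}

\subsection{Stationary solutions and their memory}
Given $K\geq1$, $\eta>0$ and $\Lambda\ge1$, let $\cP$ be the set of probability vectors $p$ on $\N^*$ such that, for some $\ell(p)\in[K^{-1},K]$ and all $k\geq1$,
\begin{equation}\label{classP}
K^{-1}\le\frac{p(k)}{u_k}\le K\qquad\text{and}\qquad \ell(p)-Kk^{-\eta}\le\frac{p(k)}{u_k}\le\Lambda\,\ell(p)+Kk^{-\eta}.
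\end{equation}
\begin{itemize}
\item[\textbf{(M)}] \textbf{Monotonicity.} For all $x,y\in\mathcal X$ there is $p\in\cP$ with $F(x)-F(y)=\sum_kp(k)(x_k-y_k)$.
\item[\textbf{(S)}] \textbf{Smoothness in the remote lags.} In {\bf(M)}, $p$ can be chosen together with a $K$-Lipschitz function $\psi:\R\to[K^{-1},K]$, also depending on $(x,y)$, such that
\[
\big|p(k)/u_k-\psi(x_k)\big|\le K\big(k^{-\eta}+|x_k-y_k|\big)\quad\text{for all }k\geq1.
\]
\end{itemize}
Assumption {\bf(M)} implies {\bf(E)}. Since $\cP$ is closed and convex, {\bf(M)} holds for a continuously differentiable $F$ whose gradient stays in $\cP$. The constants $K$ and $\eta$ are arbitrary, and only $\Lambda$ will be restricted. For $0<d<1/2$, put
\begin{equation}\label{Lambda}
\Lambda_d=\Big(1-\frac{\sqrt\pi\,\Gamma(1-d)}{\Gamma(1/2-d)}\Big)^{-1}\in(1,\infty).
\end{equation}
For $d=0.1$, $0.2$, $0.3$ and $0.4$, $\Lambda_d$ is about $6.8$, $3.2$, $2.0$ and $1.4$.

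\begin{theo}\label{theo1}
Assume {\bf(M)} with $0<d<1/2$ and $\Lambda<\Lambda_d$.
\begin{enumerate}
\item There is exactly one $\lambda^*\in\R$ for which \eqref{model} has a stationary solution.
\item For $\lambda=\lambda^*$ there is a causal centered stationary solution $X^0$. For each $q\ge2$ with $\E|\eps_0|^q<\infty$, it satisfies $\E|X^0_0|^q<\infty$.
\item Every stationary solution is of the form $X_t=X_t^0+Z$, where $Z$ does not depend on $t$. The ergodic ones are the processes $X^0+\mu$, $\mu\in\R$.
\item If $\Lambda=1$ and $\lambda=\lambda^*$, the recursion \eqref{model} started from $X_t=\mu$ for $t\le0$ satisfies $X_t-X^0_t\to\mu$ a.s.
\end{enumerate}
\end{theo}

The condition $\lambda=\lambda^*$ plays the role of centering the noise in a linear model. If $F$ is odd and $\eps_0$ is symmetric, uniqueness gives $\lambda^*=0$. For $\Lambda=1$ and a noise with finite Fisher information, Proposition \ref{prop1} shows that $d<1/2$ is necessary and sufficient for a non-anticipative stationary solution to exist for some $\lambda$.

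Write $P_sZ=\E[Z\,|\,\cF_s]-\E[Z\,|\,\cF_{s-1}]$ and $c_d=\Gamma(1-2d)/(\Gamma(d)\Gamma(1-d))$.

\begin{theo}\label{theo2}
Assume {\bf(M)} with $0<d<1/2$, and one of the following:
\begin{itemize}
\item[(a)] $\Lambda=1$;
\item[(b)] $\Lambda<\Lambda_d$, {\bf(S)} holds, and $\eps_0$ has finite moments of all orders.
\end{itemize}
Let $X=X^0+\mu$. There is a stationary $(\cF_t)$-martingale difference sequence $(\xi_t)$, with $\tau^2=\E\xi_0^2\in(0,\infty)$, such that
\begin{equation}\label{proj}
\|P_0X_n-a_n\,\xi_0\|_2=o(a_n)\quad\text{as }n\to\infty.
\end{equation}
Moreover,
\begin{equation}\label{cov}
\cov(X_0,X_k)\sim\tau^2c_d\,k^{2d-1}\quad\text{as }k\to\infty,
\end{equation}
and, with $B_{d+1/2}$ a standard fractional Brownian motion of Hurst index $d+1/2$,
\begin{equation}\label{fclt}
\Big(n^{-d-1/2}\sum_{t=1}^{\lfloor ns\rfloor}(X_t-\mu)\Big)_{s\in[0,1]}\xrightarrow[n\to\infty]{\ \cL\ }\tau\sqrt{\frac{c_d}{d(2d+1)}}\;B_{d+1/2}\quad\text{in }D[0,1].
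\end{equation}
\end{theo}

In the examples, $(w_k)$ is any sequence such that
\begin{equation}\label{weights}
w_k>0,\qquad\sum_{k\geq1}w_k=1,\qquad w_k/u_k=\ell+O(k^{-\eta})\quad\text{for some }\ell,\eta>0.
\end{equation}
This covers $w_k=u_k$ and $w_k=k^{-1-d}/\zeta(1+d)$, which are both used in \cite{BT}.

\medskip\noindent\textbf{Example 1 (threshold and smooth transition models).} Let $L\geq1$ and
\begin{equation}\label{ex1}
F(x)=m+g(x_1-m,\ldots,x_L-m),\qquad m=\sum_{k\geq1}w_kx_k,
\end{equation}
where $g$ is Lipschitz, with $\partial_ig\ge0$ and $\sum_i\partial_ig\le\bar\alpha<1$ a.e. By mollification and the mean value theorem, $g(z)-g(z')=\sum_i\alpha_i(z_i-z_i')$ for some $\alpha_i\ge0$ with $\sum_i\alpha_i\le\bar\alpha$. Hence {\bf(M)} holds with $p(k)=\alpha_k\one_{k\le L}+(1-\sum_i\alpha_i)w_k$ and $\Lambda=1$. For instance, both theorems apply to
\[
X_t=m_t+\alpha_+(X_{t-1}-m_t)^+-\alpha_-(X_{t-1}-m_t)^-+\lambda+\eps_t,\qquad m_t=\sum_{k\geq1}w_kX_{t-k},
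\]
for all $\alpha_+,\alpha_-\in[0,1)$ and $0<d<1/2$.

\medskip\noindent\textbf{Example 2 (prediction by a weighted M-estimator).} Let $\phi$ be Lipschitz with $1\le\phi'\le\Lambda$ a.e., and let $F(x)$ be the root $z$ of $\sum_kw_k\phi(x_k-z)=0$. Here every lag enters nonlinearly. With $z_s=(1-s)F(x)+sF(y)$, subtracting the two defining equations gives {\bf(M)} with
\[
p(k)=\frac{w_k\beta_k}{\sum_jw_j\beta_j},\qquad\beta_k=\int_0^1\phi'\big(x_k-z_s+s(y_k-x_k)\big)\,ds.
\]
(When the argument of $\phi'$ does not depend on $s$, any version of $\phi'$ with values in $[1,\Lambda]$ can be used.) If $\phi'$ is Lipschitz, {\bf(S)} holds with $\psi(v)=\ell\int_0^1\phi'(v-z_s)\,ds\big/\sum_jw_j\beta_j$.

\section{Asymptotic behavior of the Gaussian QML estimator}\label{sec3}

\subsection{Definition of the estimator}
We consider a parametric version of Example 1. For $\theta$ in a compact subset $\Theta$ of a Euclidean space, let
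\[
m_t(\theta)=\sum_{k\geq1}w_k(\theta)X_{t-k},\qquad F_t(\theta)=m_t(\theta)+g_\theta\big(X_{t-1}-m_t(\theta),\ldots,X_{t-L}-m_t(\theta)\big).
\]
We observe $X_1,\ldots,X_n$ from an ergodic stationary solution of $X_t=F_t(\theta^*)+\eps_t$, with unknown mean $\mu$. The intercept $\lambda^*$ is thus included in $g_{\theta^*}$. No stationary solution needs to exist for the other values of $\theta$, so the intercept can be fitted freely and $\lambda^*$ never has to be computed.

Setting the unobserved values to zero, as in \cite{BW,BT}, would break the symmetry and cause an error of order $\mu\, t^{-d}$. We replace them by the running mean. For $t>L$, let
\[
\widehat m_t(\theta)=\sum_{k<t}w_k(\theta)X_{t-k}+\overline X_{t-1}\sum_{k\ge t}w_k(\theta),
\]
and define $\widehat F_t(\theta)$ as $F_t(\theta)$ with $\widehat m_t$ in place of $m_t$. Maximizing the Gaussian quasi-likelihood gives
\begin{equation}\label{qmle}
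\widehat\theta_n\in\operatorname*{Argmin}_{\theta\in\Theta}Q_n(\theta),\qquad\widehat\sigma_n^2=2Q_n(\widehat\theta_n),\qquad Q_n(\theta)=\frac1{2n}\sum_{t=L+1}^n\big(X_t-\widehat F_t(\theta)\big)^2.
\end{equation}
These estimators do not change when a constant is added to the data.

\subsection{Consistency and asymptotic normality}
Write $\dot F_t=\partial_\theta F_t(\theta^*)$. The regularity conditions below are required uniformly on an open neighborhood of $\Theta$.
\begin{itemize}
\item[\textbf{(Q1)}] The weights $w(\theta^*)$ and the function $g_{\theta^*}$ are as in Example 1, with constants $d\in(0,1/2)$ and $\ell$ in \eqref{weights}. Moreover $\E\eps_0^4<\infty$.
\item[\textbf{(Q2)}] Each $w_k$ is $\mathcal C^2$, $\sum_kw_k(\theta)=1$, and $\bar w_k=\sup_\theta\max_{j\le2}|\partial_\theta^jw_k(\theta)|$ is summable. The map $(\theta,z)\mapsto g_\theta(z)$ is $\mathcal C^2$, its first and second derivatives involving $z$ are bounded, and $|\partial^j_\theta g_\theta(z)|\le C(1+|z|)$ for $j\le2$.
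\item[\textbf{(Q3)}] The point $\theta^*$ is interior to $\Theta$, $F_0(\theta)=F_0(\theta^*)$ a.s.\ implies $\theta=\theta^*$, and $M=\E[\dot F_0\dot F_0^\top]$ is invertible.
\end{itemize}
Let $\pi_t=1-\sum_i\partial_ig_{\theta^*}(X_{t-1}-m_t(\theta^*),\ldots,X_{t-L}-m_t(\theta^*))$ be the derivative of the predictor with respect to $m_t$. Set
\[
b=M^{-1}\E[\pi_0\dot F_0],\qquad v_d=c_d\iint\omega_d(x)\,\omega_d(y)\,|x-y|^{2d-1}dx\,dy,
\]
where
\[
\Gamma(1-d)\,\omega_d(x)=\frac{x^{-d}-1}{d}\,\one_{0<x\le1}+\big((1-x)^{-d}-(-x)^{-d}\big)\one_{x<0}.
\]

\begin{theo}\label{theo3}
Under {\bf(Q1)}--{\bf(Q3)}, $(\widehat\theta_n,\widehat\sigma^2_n)\to(\theta^*,\sigma^2)$ a.s., and
\[
\sqrt n\,(\widehat\theta_n-\theta^*)\xrightarrow[n\to\infty]{\ \cL\ }M^{-1}S-b\,Y,\qquad\sqrt n\,(\widehat\sigma^2_n-\sigma^2)\xrightarrow[n\to\infty]{\ \cL\ }\mathcal N\big(0,\var(\eps_0^2)\big).
\]
Here $(S,Y)$ is centered Gaussian, $Y$ is scalar and, with $\xi_0$ and $\tau$ as in Theorem \ref{theo2},
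\[
\var S=\sigma^2M,\qquad\var Y=\ell^2\tau^2v_d>0,\qquad\cov(S,Y)=\frac{\ell\;\E[\eps_0\,\xi_0\,\dot F_0]}{\Gamma(1-d)\,\Gamma(2+d)}.
\]
\end{theo}

\begin{Rem}
The same proof shows that the infeasible estimator using the whole past has the classical limit $M^{-1}S$. The term $bY$ arises because the error $\widehat m_t(\theta^*)-m_t(\theta^*)$ is of order $t^{-1/2}$ and varies slowly with $t$, so that its sum is of order $\sqrt n$. If $g\equiv0$, then $\pi_0=1$ and $\E\dot F_0=0$. Hence $b=0$, and the covariance is the one found in \cite{BT}.
\end{Rem}

\subsection{Case of a smooth transition model}
Take $L=1$, the FARIMA weights $w_k=u_k$, and
\[
g_\theta(z)=\lambda+\alpha z+\beta\sqrt{1+(z-r)^2},\qquad\theta=(d,\alpha,\beta,r,\lambda)\in\Theta\subset(0,1)\times\R^4.
\]
Suppose that the true parameter is interior to $\Theta$ and satisfies $d<1/2$, $0<|\beta|\le\alpha$, $\alpha+|\beta|<1$ and $\lambda=\lambda^*$. Suppose also that $\eps_0$ has a positive density and four moments. Then {\bf(Q1)} and {\bf(Q2)} hold.

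To check {\bf(Q3)}, note that $(X_{-1},X_{-2},X_{-3})$ has a positive density given $\cF_{-4}$. An a.s.\ identity between continuous functions of the past therefore holds for all values of these three coordinates. The ratio $\partial_3F/\partial_2F=u_3/u_2=(2-d)/3$ identifies $d$, and then $g_\theta$ identifies the other parameters. Next let $v^\top\dot F_0=0$ a.s. Moving $(x_2,x_3)$ with $m$ fixed changes $\partial_dm$, so the $d$-coordinate of $v$ is zero. The other coordinates vanish because $1$, $z$, $\sqrt{1+(z-r)^2}$ and the derivative of this last function are linearly independent.

In this model $\pi_0=\partial_rF_0+(1-\alpha)\,\partial_\lambda F_0$, so $b=(0,0,0,1,1-\alpha)^\top$. The estimators of $d$, $\alpha$ and $\beta$ therefore have the same limit as if the whole past were observed. The unobserved past affects those of $r$ and $\lambda$ at first order.

\section{Conclusion}\label{sec4}
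Translation equivariance is the nonlinear form of the unit sum of autoregressive coefficients. For the monotone models of Theorems \ref{theo1} and \ref{theo2}, it yields stationary processes with a free mean, the memory parameter $d$ and the fractional Brownian limit of the linear theory. We do not know whether the condition $\Lambda<\Lambda_d$ can be removed, nor whether all moments are needed when $\Lambda>1$. Estimation has been treated only for smooth models of the form \eqref{ex1}.

\section{Proofs}\label{sec5}
The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\|\cdot\|_q$ for the $\LL^q$ norm of a random variable and $|\cdot|_r$ for the $r$-norm of a sequence.

Let $(\eps'_s)$ be an independent copy of the noise. If $Z$ is integrable and $\cF_t$-measurable, let $Z^{[s]}$ be obtained by replacing $\eps_s$ by $\eps'_s$, as in \cite{Wu}. Then $P_sZ=\E[Z-Z^{[s]}\,|\,\cF_s]$, and Burkholder's inequality gives, for $q\geq2$,
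\begin{equation}\label{burk}
\|Z-\E Z\|_q^2\le C_q\sum_{s\le t}\|Z-Z^{[s]}\|_q^2 .
\end{equation}

For a probability vector $p$ on $\N^*$ and a function $h$ on $\Z$ vanishing on the negative integers, put
\[
\cL_ph(n)=\sum_{k\ge1}p(k)\big(h(n)-h(n-k)\big).
\]
By generating functions, $\cL_ua^{(\delta)}=a^{(\delta-d)}$. Given probability vectors $(p_n)_{n\geq1}$ and $N\geq 0$, induction on $n$ yields the \emph{comparison principle}: if $h(n)\ge0$ for $n\le N$ and $\cL_{p_n}h(n)\ge0$ for $n>N$, then $h\ge0$. The \emph{response} to an impulse at time $i\ge0$ is defined by
\[
G(n,i)=0\ \ (n<i),\qquad G(i,i)=1,\qquad G(n,i)=\sum_{k\geq1}p_n(k)\,G(n-k,i)\ \ (n>i).
\]
If all $p_n$ belong to $\cP$, then $G(n,i)\le H_{n-i}$, where
\begin{equation}\label{H}
H_0=1,\qquad H_n=\sup_{p\in\cP}\sum_{k=1}^np(k)H_{n-k}\le1.
\end{equation}
The vectors supplied by {\bf(M)} are used only path by path, so no measurable selection is needed. We will also use the bound
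\begin{equation}\label{trunc}
\sum_{k\geq1}u_k\min(1,k/n)\le Cn^{-d}.
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $f$ be the density of $\eps_0$ and $J$ its Fisher information, so that $\int\sqrt{f(x)f(x-s)}\,dx\ge1-Js^2/8$. Fix $n\geq1$ and $\vartheta>0$, and put $h_t=\min(1,t^+/n)$ and $Y_t=X_t+\vartheta h_t$. By {\bf(E)},
\[
Y_t=F(\mathbf Y_t)+\lambda+s_t(\mathbf Y_t)+\eps_t,\qquad s_t(y)=F\big((y_k+\vartheta(h_t-h_{t-k}))_{k\ge1}\big)-F(y),
\]
and $|s_t|\le C\vartheta n^{-d}$ by \eqref{trunc}.

Condition on $\mathcal G=\sigma(X_s,\,s\le0)$. The vectors $(X_t)_{1\le t\le2n}$ and $(Y_t)_{1\le t\le2n}$ have densities $\prod_tf(x_t-F(\mathbf x_t)-\lambda)$ and $\prod_tf(x_t-F(\mathbf x_t)-\lambda-s_t(\mathbf x_t))$. Integrating successively in $x_{2n},\ldots,x_1$, we see that their Hellinger affinity is at least $1-CJ\vartheta^2n^{1-2d}$. Take $\vartheta=2c\,n^{d-1/2}$, with $c$ so small that the affinity is at least $\sqrt3/2$. The total variation distance is then at most $1/2$.

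Let $T_n=n^{-1}\sum_{t=n+1}^{2n}X_t$. The same statistic computed from $Y$ is $T_n+\vartheta$. Hence, for every $\mathcal G$-measurable $m$,
\[
\P\big(|T_n-m|<\vartheta/2\big)\le\P\big(T_n<m+\vartheta/2\big)-\P\big(T_n+\vartheta<m+\vartheta/2\big)\le1/2.
\]
The choice $m=\E X_0$ gives the announced inequality. By the ergodic theorem, $T_n$ converges a.s.\ to the conditional mean of $X_0$ given the invariant $\sigma$-field. This variable is also the limit of the backward averages, so it is $\mathcal G$-measurable. Taking it as $m$ forces $\vartheta\to0$, that is $d<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
By Lemma \ref{lem1} below, $\sum_jH_j^2<\infty$.

\medskip\noindent\textbf{1. A compact set.} Let $\mathcal K$ be the set of centered $\cF_0$-measurable $Z\in\LL^2$ such that
\begin{equation}\label{K}
|Z-Z^{[-j]}|\le H_j\,|\eps_{-j}-\eps'_{-j}|\quad\text{a.s., for all }j\ge0.
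\end{equation}
It is nonempty, convex and closed, and it is bounded by \eqref{burk}. We show that it is totally bounded.

For $Z\in\mathcal K$, let $e=(\eps_0,\ldots,\eps_{-J})$ and $\Phi(e)=\E[Z\,|\,e]$. Revealing $\eps_{-J-1},\eps_{-J-2},\ldots$ one at a time gives $\|Z-\Phi(e)\|_2^2\le2\sigma^2\sum_{j>J}H_j^2$, which is uniformly small for large $J$. If $e'$ is an independent copy of $e$, changing one coordinate at a time gives $|\Phi(e)-\Phi(e')|\le|e-e'|_1$ a.s. Partition a large box of $\R^{J+1}$ into finitely many small cells, and add its complement as a last cell. Since $e\in\LL^2$, the variable $\Phi(e)$ is close in $\LL^2$ to its conditional expectation given the cell of $e$, uniformly in $Z$. These conditional expectations form a bounded subset of a finite-dimensional space. Hence $\mathcal K$ is compact.

\medskip\noindent\textbf{2. Existence.} For $Z\in\mathcal K$, let $(Z_t)$ be the stationary process obtained by shifting the noise, and put
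\[
TZ=\eps_0+F(\mathbf Z_0)-\E F(\mathbf Z_0).
\]
By {\bf(E)}, $\|TZ-T\widetilde Z\|_2\le K\|Z-\widetilde Z\|_2$. The variable $TZ$ satisfies \eqref{K} for $j=0$. For $j\ge1$, {\bf(M)} and \eqref{H} give
\[
|TZ-(TZ)^{[-j]}|\le\sup_{p\in\cP}\sum_{k=1}^jp(k)H_{j-k}\,|\eps_{-j}-\eps'_{-j}|=H_j\,|\eps_{-j}-\eps'_{-j}|.
\]
So $T$ maps $\mathcal K$ continuously into itself, and has a fixed point by Schauder's theorem. Its shifts form a causal centered solution $X^0$ for $\lambda^*=-\E F(\mathbf X^0_0)$. The moment bounds follow from \eqref{burk} and \eqref{K}.

\medskip\noindent\textbf{3. Uniqueness of the intercept.} Let $X$ be a stationary solution with intercept $\lambda$, and build $X^0$ from the same noise. Then $D=X-X^0$ is stationary and integrable, and $D_t=\sum_kp_t(k)D_{t-k}+\lambda-\lambda^*$ with $p_t\in\cP$. Let $\bar p_i=\sum_{k\ge i}p_i(k)\in[K^{-1}U_i,KU_i]$. Solving the recursion gives, for $t\ge1$ and $v\in\R$,
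\begin{equation}\label{duhamel}
D_t-v=\sum_{i=1}^tG(t,i)\,\bar p_i\,q_i(v),\qquad q_i(v)=\frac{\lambda-\lambda^*}{\bar p_i}+\frac1{\bar p_i}\sum_{j\ge0}p_i(i+j)(D_{-j}-v).
\end{equation}
The same computation for a constant sequence shows that the weights $G(t,i)\bar p_i$ sum to one. Each of them tends to $0$ as $t\to\infty$, because $H_n\to0$. Therefore
\begin{equation}\label{toep}
\liminf_i q_i(v)\le\liminf_tD_t-v\le\limsup_tD_t-v\le\limsup_iq_i(v).
\end{equation}

Since $u$ decreases, $(u_{i+j}/U_i)_{j\ge0}$ is a mixture of the uniform laws on the sets $\{0,\ldots,m\}$, and the weight of each fixed $m$ tends to $0$ as $i\to\infty$. Let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's theorem and continuity in $v$, a.s.\ for all $v$,
\begin{equation}\label{abel}
U_i^{-1}\sum_{j\ge0}u_{i+j}(D_{-j}-v)^\pm\longrightarrow\E[(D_0-v)^\pm\,|\,\mathcal I].
\end{equation}
So the second term of $q_i(0)$ is a.s.\ bounded in $i$. If $\lambda\ne\lambda^*$, then $q_i(0)$ tends to $+\infty$ or to $-\infty$. By \eqref{toep} so does $D_t$, which contradicts stationarity.

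\medskip\noindent\textbf{4. Uniqueness of the solution.} Now $\lambda=\lambda^*$. Put $Z=\liminf_{t\to\infty}D_t$, which is invariant. By \eqref{classP}, \eqref{toep} and \eqref{abel}, a.s.\ for all $v$,
\[
Z-v\ge K^{-2}\,\E[(D_0-v)^+\,|\,\mathcal I]-K^2\,\E[(D_0-v)^-\,|\,\mathcal I].
\]
In particular $Z>-\infty$. Poincar\'e's recurrence theorem gives $Z\le D_0$ a.s. Taking $v=Z$, we obtain $\E[(D_0-Z)^+\,|\,\mathcal I]=0$. Hence $D_t=Z$ for all $t$. Since $Z=\lim\overline X_n$, it is constant when $X$ is ergodic. Conversely, $X^0+\mu$ is an ergodic solution by equivariance.

\medskip\noindent\textbf{5. Constant initial values.} In the setting of the last assertion, \eqref{duhamel} and \eqref{toep} still hold, with $D_{-j}-\mu=-X^0_{-j}$. As $\Lambda=1$, we have $|p_i(k)-\ell(p_i)u_k|\le Ki^{-\eta}u_k$ for $k\ge i$. By the argument giving \eqref{abel}, $U_i^{-1}\sum_ju_{i+j}X^0_{-j}\to0$ and $U_i^{-1}\sum_ju_{i+j}|X^0_{-j}|$ is bounded. Thus $q_i(\mu)\to0$ and $D_t\to\mu$.
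\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
We may take $\mu=0$. Let $X'_n=X_n^{[0]}$. Applying {\bf(M)}, together with {\bf(S)} in case (b), to $(\mathbf X_n,\mathbf X_n')$ gives vectors $p_n\in\cP$ such that
\begin{equation}\label{resp}
X_n-X_n'=(\eps_0-\eps_0')\,V(n),\qquad V(n)=G(n,0).
\end{equation}
For $\gamma\in(0,d)$, to be chosen later, put
\begin{equation}\label{barrier}
h^\pm=a\mp\tfrac12\,a^{(d-\gamma)}.
\end{equation}
Then $a/2\le h^+\le a\le h^-\le3a/2$ and $h^\pm(n)\sim a_n$. For $n\ge1$ we have $|h^\pm(n)-h^\pm(n-1)|\le2a_{n-1}/n$ and
\begin{equation}\label{strict}
\pm\cL_uh^\pm(n)=\tfrac12\,|a_n^{(-\gamma)}|\ge c_\gamma\, n^{-1-\gamma},\qquad c_\gamma>0.
\end{equation}
We show that $\cL_{p_n}h^\pm(n)$ has the same sign beyond a random time.

\medskip\noindent\textbf{1. Comparison with the linear operator.} Fix $n\geq1$ and $h\in\{h^+,h^-\}$, and let $\alpha_k=u_k(h(n)-h(n-k))$. For $k\le n/2$ we have $|\alpha_k|\le Ck^{-d}n^{d-2}$, and for $k>n/2$ we have $|\alpha_k|\le2u_k(a_n+a_{n-k})$. Hence $|\alpha|_1\le C/n$ and, since $d<1/2$, $|\alpha|_\infty\le Cn^{-1-d}$. By interpolation,
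\begin{equation}\label{alpha}
|\alpha|_r\le Cn^{-1-d(1-1/r)},\qquad r\ge1.
\end{equation}

In case (a), put $\ell_n=\ell(p_n)$. Then $|\cL_{p_n}h(n)-\ell_n\cL_uh(n)|\le K\sum_k|\alpha_k|k^{-\eta}$.

In case (b), let $\bar\psi$ denote the integral of a function $\psi$ against the law of $X_0$. Let $\psi_n$ be given by {\bf(S)} and put $\ell_n=\bar\psi_n$. Then
\begin{equation}\label{three}
|\cL_{p_n}h(n)-\ell_n\cL_uh(n)|\le K\sum_k|\alpha_k|k^{-\eta}+K|\eps_0-\eps'_0|\sum_{k\le n}|\alpha_k|H_{n-k}+\Big|\sum_k\alpha_k\big(\psi_n(X_{n-k})-\bar\psi_n\big)\Big|.
\end{equation}
In both cases $\ell_n\ge1/K$. By H\"older's inequality and \eqref{alpha}, the first term is $O(n^{-1-d/r'})$ for any $r'>\max(1,1/\eta)$. By the Cauchy--Schwarz inequality, the second is at most $C|\eps_0-\eps_0'|\,n^{-1-d/2}$.

\medskip\noindent\textbf{2. Averaging in case (b).} The function $\psi_n$ depends on the whole past, so we bound the third term uniformly in $\psi$. Let $m\geq1$ be an integer. For $|i|\le m^2$, let $T_i$ be the continuous function which satisfies $T_i(j/m)=\one_{i=j}$ for $|j|\le m^2$, is affine between these points, and is constant on each side of $[-m,m]$. It is $m$-Lipschitz. Every $K$-Lipschitz $\psi$ satisfies
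\[
\Big|\psi(v)-\sum_i\psi(i/m)T_i(v)\Big|\le K(1+v^2)/m .
\]
So the third term of \eqref{three} is at most
\[
Y_n=\frac Km\sum_k|\alpha_k|\big(2+X_{n-k}^2+\E X_0^2\big)+K\sum_{|i|\le m^2}\Big|\sum_k\alpha_k\big(T_i(X_{n-k})-\bar T_i\big)\Big|.
\]
By \eqref{K}, resampling $\eps_{n-j}$ changes each inner sum by at most $m\,(|\alpha|*H)_j\,|\eps_{n-j}-\eps'_{n-j}|$. By Lemma \ref{lem1}, $|H|_s<\infty$ for some $s\in(1,2)$. Define $r\in(1,2)$ by $1/r+1/s=3/2$, and let $\kappa_1=d(1-1/r)>0$. Then \eqref{burk}, Young's inequality and \eqref{alpha} give, for every $q\geq2$,
\[
\|Y_n\|_q\le C_q\big(m^{-1}|\alpha|_1+m^3|\alpha|_r|H|_s\big)\le C_q\,n^{-1}\big(m^{-1}+m^3n^{-\kappa_1}\big).
\]
With $m=\lceil n^{\kappa_1/4}\rceil$, this is $O(n^{-1-\kappa_1/4})$.

\medskip\noindent\textbf{3. The random time.} We have found $\kappa\in(0,d)$, independent of $\gamma$ and $q$, and random variables $E_n$ such that
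\[
|\cL_{p_n}h^\pm(n)-\ell_n\cL_uh^\pm(n)|\le E_n,\qquad\|E_n\|_q\le C_q\,n^{-1-\kappa}\quad\text{for all }q\geq2.
\]
In case (a), $E_n$ is deterministic. Take $\gamma=\kappa/2$, and let $N_0$ be the supremum of $1$ and of all $n$ with $E_n>c_\gamma n^{-1-\gamma}/K$. By Markov's inequality, $\P(N_0>N)\le C_q\sum_{n>N}n^{-q\kappa/2}$. So $N_0$ has moments of all orders, and it is a constant in case (a). By \eqref{strict},
\[
\cL_{p_n}h^+(n)\ge0\ge\cL_{p_n}h^-(n)\quad\text{for all }n>N_0.
\]

\medskip\noindent\textbf{4. Proof of \eqref{proj}.} By \eqref{resp} and Lemma \ref{lem2}, $(X_n-X'_n)/a_n$ converges a.s.\ to a variable $\Delta$ which is a strictly positive random multiple of $\eps_0-\eps_0'$. The sequence is dominated by $CN_0|\eps_0-\eps_0'|\in\LL^2$, so it also converges in $\LL^2$. Hence
\[
P_0X_n/a_n=\E[(X_n-X_n')/a_n\,|\,\cF_0]\longrightarrow\xi_0:=\E[\Delta\,|\,\cF_0]\quad\text{in }\LL^2,
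\]
and $\E[\xi_0\,|\,\cF_{-1}]=0$. Define $\xi_t$ by shifting the noise. Exchanging $\eps_0$ and $\eps'_0$ changes the sign of $\Delta$. Therefore $\E[\xi_0\eps_0]=\E[\Delta\eps_0]=\frac12\E[\Delta(\eps_0-\eps_0')]>0$, and $\tau>0$.

\medskip\noindent\textbf{5. Covariances and partial sums.} We have $\cov(X_0,X_k)=\sum_{j\ge0}\E[P_0X_j\,P_0X_{j+k}]$. Any fixed number of terms contributes $O(a_k)=o(k^{2d-1})$. Since $\sum_ja_ja_{j+k}\sim c_dk^{2d-1}$, \eqref{proj} gives \eqref{cov}. Lemma \ref{lem3}, applied to step functions, gives the finite-dimensional convergence in \eqref{fclt}. Finally $\E(X_1+\cdots+X_n)^2\le Cn^{1+2d}$ with $1+2d>1$, so tightness follows from stationarity and the usual moment criterion (see \cite{Bi}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
By Theorem \ref{theo1}, $X=X^0+\mu$ is causal and has four moments, and Theorem \ref{theo2}(a) applies.

\medskip\noindent\textbf{1. Consistency and the Hessian.} Put
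\[
A_t=1+\sum_{k=0}^L|X_{t-k}|+\sum_{k\geq1}\bar w_k|X_{t-k}|,\qquad\Delta_t=\sum_{k\ge t}\bar w_k\big(|X_{t-k}|+|\overline X_{t-1}|\big).
\]
The variable $\Delta_t$ bounds $\widehat m_t-m_t$ and its first two derivatives, uniformly in $\theta$, and $\|\Delta_t\|_4\to0$. Moreover $n^{-1}\sum_{t\le n}\Delta_t^2\to0$ a.s. To see this, bound the sum over $k\ge t$ by the sum over $k\ge k_0$, apply the ergodic theorem, and let $k_0\to\infty$.

By {\bf(Q2)}, uniformly in $\theta$, we have $|F_t|+|\partial_\theta F_t|\le CA_t$ and $|\partial_\theta^2F_t|\le CA_t^2$. The same bounds hold for $\widehat F_t$ with $A_t+\Delta_t$ in place of $A_t$, and
\begin{equation}\label{hat}
|\widehat F_t-F_t|\le C\Delta_t,\qquad|\partial_\theta\widehat F_t-\partial_\theta F_t|\le CA_t\Delta_t .
\end{equation}
The ergodic theorem in the space $\mathcal C(\Theta)$ and the Cauchy--Schwarz inequality now show that $2Q_n(\theta)$ converges a.s., uniformly on $\Theta$, to $\sigma^2+\E(F_0(\theta)-F_0(\theta^*))^2$. With {\bf(Q3)}, this proves strong consistency.

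Consider the difference between the $t$-th summand of $n\,\partial^2_\theta Q_n$ and its version with $F_t$ in place of $\widehat F_t$. Its supremum over $\Theta$ tends to $0$ in probability, by continuity of the derivatives of $g$. It is at most $C(A_t+\Delta_t)^3$, which is bounded in $\LL^{4/3}$, so it tends to $0$ in $\LL^1$. Hence $\partial^2_\theta Q_n$ converges uniformly in probability to a continuous function, equal to $M$ at $\theta^*$. By Taylor's formula, it remains to prove that $-\sqrt n\,\partial_\theta Q_n(\theta^*)$ converges in law to $S-\E[\pi_0\dot F_0]\,Y$. From now on, all functions are evaluated at $\theta^*$.

\medskip\noindent\textbf{2. The error due to the unobserved past.} With $W_t=\sum_{k\ge t}w_k\sim\ell\,t^{-d}/\Gamma(1-d)$, define for $t\geq2$
\[
R_t=\frac{W_t}{t-1}\sum_{s=1}^{t-1}X^0_s-\sum_{j\ge0}w_{t+j}X^0_{-j},
\]
so that $R_t=\widehat m_t-m_t$ for $t>L$. The coefficients of $R_t$ have $1$-norm $O(t^{-d})$ and $2$-norm $O(t^{-d-1/2})$. Since $w_{k+1}/w_k\to1$, those of $R_{t+1}-R_t$ satisfy the same bounds with $o$ in place of $O$. By \eqref{varbound} with $n=t$,
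\begin{equation}\label{R}
\|R_t\|_2\le Ct^{-1/2},\qquad\|R_{t+1}-R_t\|_2=o(t^{-1/2}).
\end{equation}

\medskip\noindent\textbf{3. Expansion of the score.} We have
\[
-\sqrt n\,\partial_\theta Q_n=n^{-1/2}\sum_t\partial_\theta\widehat F_t\,\big(\eps_t-(\widehat F_t-F_t)\big).
\]
The difference $\partial_\theta\widehat F_t-\dot F_t$ is $\cF_{t-1}$-measurable and tends to $0$ in $\LL^2$ by \eqref{hat}. Also $|\widehat F_t-F_t|\le C|R_t|$. By orthogonality of martingale differences and \eqref{R}, replacing $\partial_\theta\widehat F_t$ by $\dot F_t$ changes the score by $o_\P(1)$. Next, $|\widehat F_t-F_t-\pi_tR_t|\le C|R_t|\min(1,|R_t|)$, and
\[
\E\big[|\dot F_t|\,|R_t|\min(1,|R_t|)\big]\le\|\dot F_0\|_4\,\|R_t\|_2\,\|\min(1,|R_t|)\|_4=o(t^{-1/2}).
\]
So we may replace $\widehat F_t-F_t$ by $\pi_tR_t$.

Let $Z_t=\pi_t\dot F_t-\E[\pi_0\dot F_0]$, and cut the time axis into blocks of fixed length $l$. By \eqref{R}, the block starting at time $s$ contributes to $\sum_tZ_tR_t$ a term whose $\LL^1$ norm is at most $Cs^{-1/2}\|Z_1+\cdots+Z_l\|_2+o(s^{-1/2})$. Hence
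\[
\limsup_{n\to\infty}\Big\|n^{-1/2}\sum_{t\le n}Z_tR_t\Big\|_1\le\frac Cl\,\|Z_1+\cdots+Z_l\|_2,
\]
which tends to $0$ as $l\to\infty$ by the mean ergodic theorem. We have proved that
\begin{equation}\label{score}
-\sqrt n\,\partial_\theta Q_n=n^{-1/2}\sum_{t=1}^n\dot F_t\,\eps_t-\E[\pi_0\dot F_0]\;n^{-1/2}\sum_{t=2}^nR_t+o_\P(1).
\end{equation}

\medskip\noindent\textbf{4. The limit law.} We can write $n^{-1/2}\sum_{t=2}^nR_t=n^{-d-1/2}\sum_sy_{n,s}X^0_s$, where $y_{n,s}=0$ for $s\ge n$ and
\[
y_{n,s}=n^d\sum_{t=s+1}^n\frac{W_t}{t-1}\quad(1\le s<n),\qquad y_{n,-j}=-n^d\,(W_{j+2}-W_{n+j+1})\quad(j\ge0).
\]
For almost every $x$, $y_{n,\lceil nx\rceil}\to\ell\,\omega_d(x)$. These functions are dominated by $C\min(|x|^{-d},|x|^{-1-d})$, which belongs to $\LL^1(\R)\cap\LL^2(\R)$. Apply Lemma \ref{lem3} with $\zeta_t=\dot F_t\eps_t$. Since
\[
\int_0^1\frac{\omega_d(x)\,x^d}{\Gamma(1+d)}\,dx=\frac1{\Gamma(1-d)\Gamma(2+d)},
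\]
the two normalized sums in \eqref{score} converge jointly to $(S,Y)$. By \eqref{beta} and the Cauchy--Schwarz inequality, $v_d$ is at least the square of this integral, so $v_d>0$.

Finally, Taylor's formula gives $Q_n(\widehat\theta_n)=Q_n(\theta^*)+O_\P(1/n)$. By \eqref{R} and orthogonality, $2Q_n(\theta^*)=n^{-1}\sum_{t=1}^n\eps_t^2+O_\P(n^{-1}\log n)$. This gives the limit law of $\widehat\sigma_n^2$.
\end{proof}

\subsection{Proofs of additional lemmas}

\begin{lem}\label{lem1}
If $0<d<1/2$ and $\Lambda<\Lambda_d$, there is $\delta<1/2$ such that $H_n\le C(1+n)^{\delta-1}$.
\end{lem}
\begin{proof}
Let $\delta\in(d,1)$ and $h=a^{(\delta)}$, which decreases on $\N$. Put
\[
A_n=h(n)\,U_{n+1},\qquad B_n=\sum_{k=1}^nu_k\big(h(n-k)-h(n)\big)\ge0.
\]
Since $A_n-B_n=\cL_uh(n)=a_n^{(\delta-d)}$, we have
\[
\frac{B_n}{A_n}\longrightarrow1-\frac{\Gamma(\delta)\,\Gamma(1-d)}{\Gamma(\delta-d)}.
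\]
This limit equals $1/\Lambda_d$ for $\delta=1/2$. We can therefore fix $\delta\in(d,1/2)$ for which it is less than $1/\Lambda$. By \eqref{classP}, for every $p\in\cP$,
\[
\cL_ph(n)\ge\ell(p)\,(A_n-\Lambda B_n)-K\sum_{k\geq1}k^{-\eta}u_k\,|h(n)-h(n-k)|.
\]
In the last sum, the terms with $k\le k_0$ contribute $O(n^{\delta-2})=o(A_n)$, and the others at most $k_0^{-\eta}(A_n+B_n)$. As $k_0$ is arbitrary, the sum is $o(A_n)$. Hence there is $n_0$ such that $\cL_ph(n)\ge0$ for all $n>n_0$ and all $p\in\cP$. Since $H\le1$, induction in \eqref{H} gives $H_n\le h(n)/h(n_0)$.
\end{proof}

The next lemma is a deterministic strong renewal theorem for jump laws that depend on the site.

\begin{lem}\label{lem2}
Let $(p_n)_{n\ge1}$ be probability vectors with $K^{-1}u_k\le p_n(k)\le Ku_k$, let $V(n)=G(n,0)$, and let $h^\pm$ be given by \eqref{barrier}. Suppose that $\cL_{p_n}h^+(n)\ge0\ge\cL_{p_n}h^-(n)$ for all $n>N_0$, where $N_0\geq1$. Then $V(n)\le CN_0\,a_n$, with $C$ depending only on $d$, and $V(n)/a_n$ converges to a strictly positive limit.
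\end{lem}
\begin{proof}
Write $\cL h(n)$ for $\cL_{p_n}h(n)$, so that $\cL V(n)=0$ for $n\geq1$.

\medskip\noindent\textbf{1. Two-sided bounds.} On $[0,N_0]$ we have $K^{-1}u_{N_0}\le V\le1$, because $V(n)\ge p_n(n)$ for $n\geq1$. The comparison principle gives
\[
\tfrac23\,K^{-1}u_{N_0}\,h^-\le V\le2h^+/a_{N_0}.
\]
This proves the upper bound. It also shows that $\rho_-=\liminf V(n)/a_n$ and $\rho_+=\limsup V(n)/a_n$ lie in $(0,\infty)$.

\medskip\noindent\textbf{2. A strict subsolution.} Let $N\ge N_0$ and $\chi(n)=\min(1,(n/N-2)^+)$. We claim that
\begin{equation}\label{cut}
\cL(\chi h^-)(n)\le C_1N^du_n\quad\text{for }n>2N,
\end{equation}
with $C_1$ independent of $N$. For $n<4N$, this follows from \eqref{trunc} and the bound
\[
|(\chi h^-)(n)-(\chi h^-)(n-k)|\le Ca_N\min(1,k/N).
\]
For $n\ge4N$, we use $\cL h^-(n)\le0$:
\[
\cL(\chi h^-)(n)=\cL h^-(n)+\sum_{j=0}^{3N}p_n(n-j)\big(1-\chi(j)\big)h^-(j)\le Cu_n\sum_{j=0}^{3N}a_j\le CN^du_n.
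\]

Now let $E\subset(N,2N]$ contain at least $N/2$ integers. For $n>2N$,
\[
\cL(a\one_E)(n)=-\sum_{j\in E}p_n(n-j)\,a_j\le-\frac{N a_{2N}}{2K}\,u_n\le-2c_1N^du_n,
\]
with $c_1>0$ independent of $N$ and $E$. Put $\vartheta=c_1/C_1$ and $B=a\one_E+\vartheta\chi h^-$. By \eqref{cut},
\begin{equation}\label{bump}
B=a\one_E\ \text{ on }[0,2N],\qquad\cL B(n)\le-c_1N^du_n\ \text{ for }n>2N,\qquad B(n)/a_n\to\vartheta.
\end{equation}

\medskip\noindent\textbf{3. Convergence.} Suppose that $\nu=(\rho_+-\rho_-)/3$ is positive. Choose $\rho'\in(0,\rho_-)$ and $\rho''>\rho_+$ such that $\rho_--\rho'<\nu\vartheta$ and $\rho''-\rho_+<\nu\vartheta$. Choose $J$ such that, for all $j>J$,
\[
\rho'h^-(j)\le\min\big(V(j),\rho_-a_j\big),\qquad\rho''h^+(j)\ge\max\big(V(j),\rho_+a_j\big).
\]
Let $I=\max(1,3\rho'/2)\,\one_{[0,J]}$. For $n>2J$ we have $|\cL I(n)|\le C_2u_n$, where $C_2$ does not depend on $N$. Fix $N\ge\max(J,N_0)$ so large that $\nu c_1N^d\ge C_2$.

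Suppose first that $V(j)/a_j\ge(\rho_-+\rho_+)/2$ on a set $E$ containing at least half of the integers of $(N,2N]$. The function $V-\rho'h^--\nu B+I$ is nonnegative on $[0,2N]$. By \eqref{bump}, its image under $\cL$ is nonnegative for $n>2N$. So it is nonnegative everywhere. Dividing by $a_n$ and letting $n\to\infty$ gives $\rho_-\ge\rho'+\nu\vartheta$, a contradiction.

Otherwise $V(j)/a_j\le(\rho_-+\rho_+)/2$ on such a set $E$. The same argument applied to $\rho''h^+-V-\nu B+I$ gives $\rho_+\le\rho''-\nu\vartheta$, again a contradiction. Hence $\rho_-=\rho_+$.
\end{proof}

\begin{lem}\label{lem3}
Suppose that $X^0$ satisfies \eqref{proj} and \eqref{cov}. Then, for every real sequence $y$ and every $n\geq1$,
\begin{equation}\label{varbound}
\Big\|\sum_sy_sX^0_s\Big\|_2\le C\big(n^{d-1/2}|y|_1+n^d|y|_2\big).
\end{equation}
Let the functions $x\mapsto y_{n,\lceil nx\rceil}$ converge in $\LL^1(\R)\cap\LL^2(\R)$ to a function $\omega$ vanishing on $(1,\infty)$. Let $(\zeta_t)$ be the shifts of an $\cF_0$-measurable square integrable vector with $\E[\zeta_0\,|\,\cF_{-1}]=0$. Then
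\[
\Big(n^{-d-1/2}\sum_sy_{n,s}X^0_s\,,\ n^{-1/2}\sum_{t=1}^n\zeta_t\Big)
\]
converges in law to a centered Gaussian vector. Its two components have variances
\[
\tau^2c_d\iint\omega(x)\omega(y)|x-y|^{2d-1}dx\,dy\quad\text{and}\quad\var\zeta_0,
\]
and their covariance is $\E[\xi_0\zeta_0]\int_0^1\omega(x)x^d\,dx/\Gamma(1+d)$.
\end{lem}
\begin{proof}
We have $|\cov(X^0_s,X^0_t)|\le C(1+|s-t|)^{2d-1}$. Separating the pairs with $|s-t|>n$ from the others gives \eqref{varbound}. By \eqref{varbound}, the $\LL^2$ norm of the first component is bounded by a constant times the sum of the $\LL^1(\R)$ and $\LL^2(\R)$ norms of $x\mapsto y_{n,\lceil nx\rceil}$. The limiting covariances are continuous for these norms. We may therefore assume that $\omega$ is a compactly supported step function and that $y_{n,s}=\omega(s/n)$.

Let $\widetilde X_t=\sum_{j\ge0}a_j\xi_{t-j}$. By \eqref{proj}, $\|P_0(X^0_j-\widetilde X_j)\|_2=o(a_j)$, so the autocovariance of $X^0-\widetilde X$ is $o(k^{2d-1})$. We may thus replace $X^0$ by $\widetilde X$. The first component becomes $n^{-1/2}\sum_j\beta_{n,j}\xi_j$, where $\beta_{n,j}=n^{-d}\sum_s\omega(s/n)a_{s-j}$. The functions $v\mapsto\beta_{n,\lceil nv\rceil}$ are dominated by $C(1+|v|)^{d-1}$, and converge pointwise and in $\LL^2(\R)$ to
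\[
\beta(v)=\frac1{\Gamma(d)}\int_v^\infty\omega(x)(x-v)^{d-1}dx.
\]
Since the $\xi_j$ are orthogonal, we can approximate $\beta$ in turn by compactly supported step functions. For these, joint convergence follows from the invariance principle for the stationary ergodic martingale differences $(\xi_t,\zeta_t)$ (see \cite{Bi}). The limiting variance of the first component is $\tau^2\int\beta^2$, and the limiting covariance is $\E[\xi_0\zeta_0]\int_0^1\beta$. By Fubini's theorem and the beta integral,
\begin{equation}\label{beta}
\int_\R\beta^2=c_d\iint\omega(x)\omega(y)|x-y|^{2d-1}dx\,dy,\qquad\int_0^1\beta=\int_0^1\frac{\omega(x)\,x^d}{\Gamma(1+d)}\,dx,
\end{equation}
which completes the proof.
\end{proof}

\end{document}
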